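# Twisted Quantum Double States on a Sphere: Quasi-Polynomial Approximation by Restricted Boltzmann Machines or NC¹-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann machines (RBMs) are known to represent twisted quantum double states with gauge group $\mathbb Z_2^k$. We ask how far this extends when approximation is allowed. We treat every finite group, every twist and every dimension $d\ge2$, for the ground state of $n$ spins on a sphere in the standard edge basis. Call a twist *spherical* if it is nontrivial on some $(d+1)$-sphere in Quillen's plus construction of the gauge group. We prove: (1) if the twist is not spherical, an RBM with $\exp[\mathrm{polylog}(n/\epsilon)]$ hidden neurons gives every amplitude to relative error $\epsilon$; (2) if it is spherical and $\mathsf{TC}^0\ne\mathsf{NC}^1$ (nonuniformly), no polynomial-size RBM reaches inverse-polynomial fidelity, or an energy within $n^{1-\delta}$ of the ground energy for any fixed $\delta>0$. Statement (2) allows arbitrary complex weights and extends to threshold networks of any constant depth. In two dimensions, a twist is spherical exactly when it is nontrivial on the largest perfect subgroup. Thus (1) covers all solvable groups, and (2) covers every nontrivial two-dimensional twist of $A_5$.

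---

*Introduction.—* Neural networks are now a standard variational ansatz for many-body wave functions [1]. The best understood of them is the RBM, which represents graph states and the toric code exactly [2, 3]. Lu, Gao and Duan [4] combined hyperedge phases, parity constraints and a unary encoding to reach many more topological states. These include twisted quantum doubles with gauge group $\mathbb Z_2^k$. The extension to non-abelian gauge groups is raised in Refs. [5, 6].

Limits on the ansatz are harder to prove. Gao and Duan [3] designed a state with no efficient exact RBM unless the polynomial hierarchy collapses, and their approximate version needs an average-case conjecture. Martens et al. [7] proved an exponential bound for real RBMs with bounded weights. Recent criteria use conditional correlations [8] or Walsh spectra [9], with lower bounds for restricted architectures. None of these decides which twisted gauge theories an unrestricted RBM can approximate.

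In this paper we give that classification, for the ground state on a sphere in the edge basis. The positive half is unconditional and has quasi-polynomial size. It uses only weighted hyperedges, local constraints and the unary encoding. The negative half is a reduction from worst-case evaluation of Boolean formulas, so it becomes a lower bound under a standard assumption on threshold circuits.

The main new tool is a version of Barrington's theorem [10] for flat gauge fields in $d$ dimensions. We also use the circuits for solvable groups of Refs. [10, 11], modulus amplification and torus polynomials [12, 13], and random self-reduction in the style of Kilian [14].

*RBM state.—* An RBM with visible neurons $v_i\in\{0,1\}$ and $m\ge1$ hidden neurons has, up to normalization, the amplitude

$$\Psi(\mathbf v)=e^{\sum_i a_iv_i}\prod_{j=1}^m\bigl(1+e^{\theta_j}\bigr),\qquad \theta_j=b_j+\sum_iW_{ij}v_i, \tag{1}$$

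with complex parameters. As in Ref. [4], a spin with $q$ levels is encoded by $q$ visible neurons, exactly one of which equals 1.

Any function of $s=v_1+\dots+v_\ell$ that is not identically zero costs at most $\ell$ hidden neurons. Indeed, interpolate it by a polynomial of degree at most $\ell$ in $2^s$, and factor the polynomial. This gives the unary constraint, the exclusion of a local pattern, and the weighted hyperedge $e^{i\alpha v_1\cdots v_\ell}$.

Our lower bound also covers a larger class. A *threshold network* of depth $h$ and size $s$ is a wave function

$$\Psi(\mathbf v)=y_0\exp\Bigl(\sum_j\alpha_jy_j\Bigr),\qquad\alpha_j\in\mathbb C. \tag{2}$$

Here the bits $y_j$ are gates of a circuit on $\mathbf v$ with depth $h$ and $s$ real-weight threshold gates. Any architecture whose log-amplitude is computed in binary by such a circuit has this form.

Let $T_h(N)$ be the least size of a depth-$h$ threshold circuit that evaluates the complete binary NAND tree of depth $\lfloor\log_2N\rfloor$. All circuit classes below are nonuniform. The tree is complete for $\mathsf{NC}^1$, and real-weight threshold gates lie in $\mathsf{TC}^0$ [15]. So $\mathsf{TC}^0\ne\mathsf{NC}^1$ says exactly that no $T_h$ is polynomially bounded.

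*Twisted quantum double states.—* Fix $d\ge2$, a finite group $G$ and a normalized cocycle $\omega\in Z^{d+1}(G,U(1))$ [16]. All constants may depend on these data. The homogeneous form of $\omega$ is

$$\nu(g_0,\dots,g_{d+1})=\omega(g_0^{-1}g_1,\dots,g_d^{-1}g_{d+1}).$$

Let $\Lambda$ be the cube $[0,L]^d$, with each unit cell cut into $d!$ simplices whose vertices are ordered by increasing coordinates. For $d=2$ this is the triangular lattice. A *field* $A$ assigns an element of $G$ to each of the $n=\Theta(L^d)$ edges. We freeze the boundary edges to 1, which amounts to closing the cube into a sphere.

A field is *flat* if its holonomy around every triangle is trivial. Then $A_{uw}=g_u^{-1}g_w$ for a unique vertex function $g$ that equals 1 at the origin. The ground state vanishes on other fields, and on flat fields it is

$$\psi(A)=\prod_{\Delta=(u_0,\dots,u_d)}\nu(1,g_{u_0},\dots,g_{u_d})^{\pm1}, \tag{3}$$

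where the sign is the orientation of $\Delta$.

Extend $\nu$ multiplicatively to integer chains of tuples, taken modulo tuples with two equal neighbors. It is trivial on boundaries. A $(d+1)$-chain $B$ differs by a boundary from the cone over $\partial B$ with apex 1. Hence

$$\psi(A)=\nu(B)\quad\text{whenever}\quad\partial B=g_*[\Lambda]. \tag{4}$$

A gauge transformation is a vertex function $k$ that equals 1 on the boundary. It acts by $A^k_{uw}=k_u^{-1}A_{uw}k_w$, that is, by $g'_u=g_uk_u$. The cone argument applied to the prism between $g$ and $g'$ gives

$$\psi(A^k)=c(A,k)\psi(A),\qquad c(A,k)=\prod_\Delta\prod_{i=0}^d\nu(g_{u_0},\dots,g_{u_i},g'_{u_i},\dots,g'_{u_d})^{\pm(-1)^i}. \tag{5}$$

Since $\nu$ is left invariant, the factor of $\Delta$ in $c$ depends only on $A$ and $k$ on $\Delta$. Equations (3) and (5) also apply when the boundary is frozen to the values of any other flat field. In every case the flat fields form a single gauge orbit.

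The parent Hamiltonian is $\mathcal H=\sum_t(1-B_t)+\sum_u(1-Q_u)$, where $B_t$ and $Q_u$ are commuting projectors [17]. The projector $B_t$ imposes flatness on the triangle $t$. The projector $Q_u$ imposes flatness around the interior vertex $u$, and averages $|A\rangle\mapsto c(A,k)|A^k\rangle$ over the $k$ supported at $u$. The unique ground state is $\psi$, with energy zero. Fidelity will mean the squared overlap of normalized states.

*Spherical twists.—* Let $P$ be the last term of the derived series of $G$. It is the largest perfect subgroup, and $G/P$ is solvable. Quillen's plus construction [18] is a map $BP\to BP^+$ from the classifying space to a simply connected space, with acyclic homotopy fiber. In particular it preserves homology.

**Definition.** The twist $\omega$ is *spherical* if it is nontrivial on the image of the Hurewicz map $\pi_{d+1}(BP^+)\to H_{d+1}(P)$.

For a simply connected space, $\pi_3\to H_3$ is onto [19, Sec. 4.2]. Therefore

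$$d=2:\qquad\omega\text{ is spherical}\iff[\omega|_P]\ne0\text{ in }H^3(P,U(1)). \tag{6}$$

In higher dimensions the two conditions differ. For $d=3$ and $G=A_5\times A_5$, take $\omega=(-1)^{w_1\cup w_2}$, where $w_i$ generates $H^2(A_5,\mathbb Z_2)$ in the $i$th factor. This is a nontrivial twist of a perfect group. It is not spherical, because such cup products vanish on spheres.

Both of our proofs use Dror's tower [20]. For $j\ge2$, let $X_j$ be the homotopy pullback to $BP$ of the $(j-1)$-connected cover of $BP^+$. By acyclicity of the fiber, $X_j$ has the homology of that cover. The map $X_{j+1}\to X_j$ is a principal fibration with fiber $K(\Pi_j,j-1)$, where $\Pi_j=\pi_j(BP^+)$ is finite.

We use the standard simplicial model. The space $X_2$ is the nerve of $P$. Let $\kappa_j\in Z^j(X_j,\Pi_j)$ be a normalized cocycle classifying the next fibration. A simplex of $X_{j+1}$ is a simplex $\xi$ of $X_j$ together with a $(j-1)$-cochain $b$ on the standard simplex such that $\delta b=\xi^*\kappa_j$. Put $X=X_{d+1}$. The construction gives three properties.

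- **(X1)** $X$ has one vertex and finitely many simplices in each dimension, and $\pi_1(X)$ is finite.
- **(X2)** $\pi_d(X_j)=0$ for $2\le j\le d+1$.
- **(X3)** $H_i(X)=0$ for $1\le i\le d$. The twist is spherical exactly when its pullback is nontrivial on $H_{d+1}(X)$.

*RBM representation of nonspherical twists.—* We first extend the construction of Ref. [4].

**Theorem 1.** *Let $\omega$ be nonspherical and $0<\epsilon<1$. There is an RBM with $\exp[(\log(n/\epsilon))^{O(1)}]$ hidden neurons that, up to normalization, has exactly the modulus of $\psi$ and has its phase to within $\epsilon$ on every flat field. Its fidelity is at least $1-\epsilon^2$.*

A *modular circuit* has bounded depth and polynomial size. Each gate outputs a bit that is congruent, modulo a bounded prime, to an integer polynomial of bounded degree in earlier bits. Appendix A proves two facts:

- **(M1)** Modular circuits multiply polynomially many elements of a fixed finite solvable group.
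- **(M2)** If $y$ is a gate of a modular circuit and $\alpha\in\mathbb R$, then $\alpha y$ is within $\epsilon$, modulo 1, of a real polynomial in the inputs of degree $(\log(n/\epsilon))^{O(1)}$.

*Proof of Theorem 1.* Let $A$ be flat. By (M1), a modular circuit computes every coset $g_uP$, by multiplying edge labels along a path from the origin. Fix coset representatives, with 1 representing $P$, and let $k_u^{-1}$ represent $g_uP$. Then $A^k$ takes values in $P$. It is therefore a simplicial map $f_2:\Lambda/\partial\Lambda\to X_2$.

Suppose we have computed a lift $f_j$ to $X_j$, with $j\le d$. It is null-homotopic by (X2), so $f_j^*\kappa_j$ is a coboundary. The integral cohomology of a sphere is torsion free, so there is a fixed integer matrix $U$ with $\delta U\delta=\delta$. Then $b=Uf_j^*\kappa_j$ solves $\delta b=f_j^*\kappa_j$ and defines $f_{j+1}$. Each value of $b$ is a sum in $\Pi_j$, so (M1) applies again. We obtain a lift $f$ to $X$.

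By (X3), the pullback of $\omega$ to $X$ is $\delta\beta$ for a normalized $U(1)$-valued cochain $\beta$. By (X2), the lift of $f_*[\Lambda]$ to the universal cover of $X$ bounds a chain $B$. Equation (4) gives $\psi(A^k)=\delta\beta(B)=\beta(f_*[\Lambda])$. Thus

$$\psi(A)=c(A,k)^{-1}\prod_\Delta\beta(f(\Delta))^{\pm1}.$$

This is a product of $O(n)$ phases, each determined by boundedly many computed bits. So $\psi=\exp(2\pi i\sum_j\alpha_jy_j)$ on flat fields, with $O(n)$ gates $y_j$ of a modular circuit.

Apply (M2) to each term with error $\epsilon/O(n)$. We get a polynomial of degree $(\log(n/\epsilon))^{O(1)}$, and we realize each of its monomials as a weighted hyperedge. The unary and flatness constraints take $O(n)$ further hidden neurons. The fidelity is at least $\cos^2\epsilon$. ∎

*Hardness of spherical twists.—* For all remaining twists, even a weak approximation evaluates Boolean formulas.

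**Theorem 2.** *Let $\omega$ be spherical. There are constants $\gamma,C,h>0$ with the following property, for $C\le R\le L$ and any RBM with $m$ hidden neurons and arbitrary complex parameters.*

*(a) If its fidelity with $\psi$ is $F>0$, then $T_h(L^\gamma)\le(mL/F)^C$.*

*(b) If its energy is at most $(L/8R)^d$, then $T_h(R^\gamma)\le(mR)^C$.*

*The same holds for threshold networks of size $m$ and depth $h_0$, with $h$ replaced by $h+h_0$.*

Taking $R=\Theta(L^\delta)$ gives the energy statement in the abstract. If no $T_h$ is quasi-polynomially bounded, the two theorems give an equivalence: quasi-polynomial RBMs approximate $\psi$ if and only if $\omega$ is nonspherical.

Barrington's theorem [10] writes a formula as a long product in a nonsolvable group. That is not enough here. We need a whole flat field, and the obvious way to fill in a word writes its partial products on edges, which presupposes the answer. Indeed, the untwisted state has an exact RBM of size $O(n)$ for every $G$. The next theorem provides flat fields that can be written down without evaluating anything.

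**Theorem 3.** *Let $\omega$ be spherical. There are a constant $\lambda$, a phase $\zeta\ne1$ and a fixed finite family of integers $n_\xi$ with the following property. Let $\varphi$ be the NAND tree of depth $D\ge1$, and let $L\ge\lambda^D$. Then there are flat fields $A^\xi(x)$ with trivial boundary, each edge label depending on $O(1)$ bits of $x$, such that*

$$\prod_\xi\psi\bigl(A^\xi(x)\bigr)^{n_\xi}=\zeta^{\varphi(x)}\quad\text{for all }x. \tag{7}$$

The proof is in Appendix B. It starts from fields that depend on the output bit, and replaces each gate by its two children, one level at a time. Each replacement doubles the number of bits seen by an edge. A deformation restores the original number at the price of a constant factor in length.

*Proof of Theorem 2.* (a) By Appendix C, an RBM agrees with a constant-depth threshold network of size $\mathrm{poly}(n,m,1/\eta)$ up to pointwise factors $e^z$ with $|z|\le\eta$. For $\eta=\sqrt F/8$ the fidelity stays above $F/4$. So we may assume that $\Psi$ has the form (2).

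Scale $\Psi$ so that $\|\Psi\|^2$ is the number of flat fields. For a uniform flat field we then have $\mathbb E|\Psi|^2\le1$, and $\mu=\mathbb E[\Psi\bar\psi]$ satisfies $|\mu|^2=F$. For any fixed flat $A$ and uniform $k$, the field $A^k$ is uniform. By Eq. (5), the quantity $V_k(A)=\Psi(A^k)/c(A,k)$ obeys

$$\mathbb E_kV_k(A)=\mu\psi(A),\qquad\mathbb E_k|V_k(A)|^2\le1. \tag{8}$$

Since $c$ is a product of local factors, each $V_k$ has the form (2), with constant extra depth and $O(n)$ extra gates.

Now let $\eta=\eta_0\sqrt F$, for a small constant $\eta_0$. Define $\tilde V_k$ by rounding $V_k$ to accuracy $\eta$ when $\eta\le|V_k|\le1/\eta$, and as zero otherwise. Then $\mathbb E_k|\tilde V_k-V_k|\le2\eta$. To perform the rounding, reduce each $\operatorname{Im}\alpha_j$ modulo $2\pi$, and compare the real and imaginary parts of $\sum_j\alpha_jy_j$ with polynomially many thresholds. This makes $\tilde V_k$ a linear combination of gates, with constant extra depth.

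By Hoeffding's inequality and a union bound over at most $|G|^n$ fields, one list of $O(n/\eta^4)$ gauge transformations works for all flat $A$: the mean of $\tilde V_k(A)$ over the list is within $3\eta$ of $\mu\psi(A)$. We build this list and $\mu$ into the circuit. The result is a linear combination of gates within $3\eta_0$ of $\psi(A)$.

Feed in the fields of Theorem 3, with $D=\lfloor\gamma\log_2L\rfloor$ and $\gamma$ small. One more layer of thresholds locates each of the finitely many estimates on a fixed fine grid. For small $\eta_0$, Eq. (7) determines $\varphi(x)$ from these boundedly many bits. This proves (a).

(b) The lattice contains at least $(L/4R)^d$ vertex-disjoint cubes of side $R$. In one of them, the terms belonging to its triangles and interior vertices have total energy at most $1/2$. These terms are commuting projectors, so the projector onto their common kernel has expectation at least $1/2$.

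That projector preserves the labels on the boundary of the cube and outside it. Hence, for some choice of those labels, the restricted wave function has fidelity at least $1/2$ with the state (3) of the cube for that frozen boundary. The restriction is again an RBM, or a threshold network, of no larger size.

Place the fields of Theorem 3 in the inner cube of side $R-2$, with $g=1$ on the boundary of the inner cube. The shell contributes a constant phase to Eq. (3). The argument for (a) now applies with $O(R^d)$ spins and $F\ge1/2$. ∎

*Discussions.—* The recipe of Ref. [4] extends, approximately and at quasi-polynomial cost, to every nonspherical twist. If $\mathsf{TC}^0\ne\mathsf{NC}^1$, no polynomial-size threshold network of constant depth handles the other twists. The obstruction lies entirely in the phases, since $|\psi|$ is a product of local constraints. The proof of Theorem 2(b) uses a single cube, so that bound also holds on a torus.

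Stronger assumptions give stronger bounds. Suppose $T_h(N)\ge2^{N^{\Omega(1)}}$ for each $h$. Then a spherical twist requires $2^{n^{\Omega(1)}}$ hidden neurons at constant fidelity, and polynomial-size RBMs have energy density at least $1/\mathrm{polylog}\,n$.

Making the classification unconditional would separate $\mathsf{ACC}^0$ from $\mathsf{NC}^1$. To see this, take $d=2$ and the class of order two in $H^3(A_5,U(1))=\mathbb Z_{30}$, with a representative valued in $\pm1$. On flat fields $\psi=(-1)^y$, with $y\in\mathsf{NC}^1$. If $y\in\mathsf{ACC}^0$, then $y/2$ is within $\epsilon$, modulo 1, of a polynomial of degree $\mathrm{polylog}(n/\epsilon)$ [13, Corollary 2.11]. The conclusion of Theorem 1 would then hold for this spherical twist.

We have not determined when the size in Theorem 1 can be made polynomial, and we make no claim about other local bases. Our self-reduction needs operators that map basis states to basis states, so it does not apply to the double Fibonacci model.

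## Appendix A: Derivation details on modular circuits

These arguments are adapted from Refs. [10–13]. Group elements are written in unary. Any function of boundedly many bits is a single gate.

*Proof of (M1).* We use induction on the order of the solvable group $Q$. Choose a nontrivial normal subgroup $N\cong\mathbb Z_p^r$ and a section $s:Q/N\to Q$ with $s(1)=1$. Given $q_1,\dots,q_\ell$, compute in parallel the images $t_i\in Q/N$ of all prefix products, with $t_0=1$. Then

$$q_1\cdots q_\ell=\Bigl(\prod_is(t_{i-1})\,q_i\,s(t_i)^{-1}\Bigr)s(t_\ell).$$

Each factor in parentheses lies in $N$ and depends on boundedly many computed bits. The coordinates of their product are linear forms modulo $p$. The test $E\equiv a$ is the gate $1-(E-a)^{p-1}$. ∎

*Proof of (M2).* Split layers and insert copy gates, so that each layer uses one prime and reads only the preceding layer. We prove the claim when $y$ is a product of $w$ bits of one layer, with degree $(w\log(n/\epsilon))^{O(1)}$, by induction on the layer. At the input layer, $\alpha y$ is itself a monomial.

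At a later layer, $y\equiv E\pmod p$ for an integer polynomial $E$ of degree $O(w)$ in the preceding bits. Put $t=\lceil\log_p(2/\epsilon)\rceil$. Checking the cases $y=0$ and $y=1$ gives

$$E':=1-(1-E^t)^t\equiv y\pmod{p^t}.$$

Choose an integer $a$ with $|\alpha-a/p^t|\le\epsilon/2$. Then $aE'/p^t$ is within $\epsilon/2$ of $\alpha y$ modulo 1. It has degree $w'=O(wt^2)$ and at most $M=n^{O(w')}$ monomials. Apply the induction hypothesis to each monomial, with its coefficient, at error $\epsilon'=\epsilon/(2M)$. Both $w'$ and $\log(1/\epsilon')$ are polynomial in $w\log(n/\epsilon)$, and the depth is bounded. ∎

## Appendix B: Detailed derivation of flat fields for Boolean formulas

Let $J=\pi_1(X)$. Since $H_2(X)\to H_2(J)$ is onto, (X3) gives $H_1(J)=H_2(J)=0$.

For a finite set $I$ of Boolean variables, put

$$Z_I=X^{\{0,1\}^I},\qquad K_I=\pi_1(Z_I)=J^{\{0,1\}^I}.$$

A simplex of $Z_I$ is a function from assignments to simplices of $X$. Its *support* is the set of variables on which it depends. For $S\subseteq I$, we identify $Z_S$ with the subcomplex of simplices supported in $S$, and similarly $K_S\subseteq K_I$. Then $Z_S\cap Z_{S'}=Z_{S\cap S'}$. The part of $Z_I$ that sees at most $r$ variables at a time is

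$$Y_I^r=\bigcup_{|S|\le r}Z_S.$$

We show that a fixed $r$ captures $Z_I$ up to dimension $d$, however large $I$ is. The first lemma is related to Bridson's short presentations of direct powers [21].

**Lemma 4.** *For $r\ge3$, the map $\pi_1(Y_I^r)\to K_I$ is an isomorphism.*

*Proof.* We may assume $|I|>r$. The group $\Gamma=\pi_1(Y_I^r)$ is generated by compatible copies of the $K_S$ with $|S|\le r$. In particular it is perfect.

For $a\in J$, let $a_{ib}$ be the function equal to $a$ where $x_i=b$ and to 1 elsewhere. Since $J$ is perfect, the diagonal copies of $J$ on two sets of assignments have as commutator subgroup the diagonal copy on their intersection. So the $a_{ib}$ with $i\in S$ generate $K_S$ whenever $S\neq\emptyset$. Hence the $a_{ib}$ generate $\Gamma$, and $\Gamma\to K_I$ is onto.

Let $N_{ib}\le\Gamma$ be generated by those elements of the groups $K_{\{i,j\}}$, $j\in I$, that equal 1 where $x_i\ne b$. A generator of $N_{i0}$ and a generator of $N_{i1}$ involve at most three variables together, so they commute in $\Gamma$. The two subgroups also generate $\Gamma$. Both are therefore normal.

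For an assignment $x$, put $N_x=\bigcap_iN_{i,x_i}$. Normal subgroups satisfy $[N,N']\subseteq N\cap N'$, and their commutators distribute over products. Using $\Gamma=[\Gamma,N_{i0}N_{i1}]$ once for each $i$, we obtain $\Gamma=\prod_xN_x$.

If $b\ne x_i$, then $a_{ib}$ centralizes $N_x$. The constant function $a$ equals $a_{i0}a_{i1}$, so $a_{i,x_i}$ conjugates $N_x$ exactly as $a$ does. Thus the conjugation action of $\Gamma$ on $N_x$ factors through evaluation at $x$. The kernel of $\Gamma\to K_I$ therefore centralizes every $N_x$, and so it is central.

By the Künneth formula, $H_1(K_I)=H_2(K_I)=0$. So the central extension splits as a direct product. Since $\Gamma$ is perfect, the kernel is trivial. ∎

**Lemma 5.** *There is an $r\ge3$, depending only on $d$, such that the pair $(Z_I,Y_I^r)$ is $d$-connected for every $I$.*

*Proof.* We show by induction on $j\le d$ that there is an $r_j\ge3$ with

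$$H_i(Z_I,Y_I^r;M)=0 \tag{B1}$$

for all $i\le j$, all $r\ge r_j$, all $I$ and all $K_I$-modules $M$. Lemma 4 and the relative Hurewicz theorem on universal covers then finish the proof. For $j=1$, Lemma 4 allows $r_1=3$.

Let $2\le j\le d$, put $r=r_{j-1}$, and take any $r'\ge r_j:=(d+1)r+d$. Sorting simplices by their support gives

$$H_*(Y_I^s,Y_I^{s-1};M)=\bigoplus_{|S|=s}H_*(Z_S,Y_S^{s-1};M).$$

For $s>r$ this vanishes below degree $j$. Hence $H_{j-1}(Y_I^{r'},Y_I^r;M)=0$, and

$$H_j(Z_I,Y_I^r;M)\longrightarrow H_j(Z_I,Y_I^{r'};M)\quad\text{is onto.} \tag{B2}$$

Let $E=H_j(Z_I,Y_I^{r'};\mathbb ZK_I)$. It is a finitely generated abelian group, by (X1). Because the lower homology vanishes, the target of (B2) is $E\otimes_{K_I}M$. If $E\ne0$, then $E\otimes\overline{\mathbb F}_p$ has a simple quotient for some prime $p$, and the dual $M$ of that quotient gives a nonzero target. So it suffices to show that the map (B2) is zero for every simple $\overline{\mathbb F}_pK_I$-module $M$.

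Such a module is a tensor product $\bigotimes_xM_x$ of simple $J$-modules. Call an assignment $x$ *marked* if $M_x$ is nontrivial. We partition $\{0,1\}^I$ into subcubes, starting with one part. As long as there are at most $d$ parts and some part contains two marked points, split that part along a variable on which the two points differ.

Let $I_1,\dots,I_t$ be the sets of free variables of the final parts, where $t\le d+1$. Then $Z_I=\prod_lZ_{I_l}$. The subcomplex $W=\prod_lY_{I_l}^r$ satisfies

$$Y_I^r\subseteq W\subseteq Y_I^{r'}.$$

So (B2) factors through $H_j(Z_I,W;M)$. We show that this group vanishes in both of the ways the splitting can end.

*Case 1: there are $d+1$ parts, each with a marked point.* The module on each factor is simple and nontrivial, so it has no coinvariants. By Lemma 4, $H_0$ vanishes for both $Z_{I_l}$ and $Y_{I_l}^r$. By the Künneth formula, $Z_I$ and $W$ have no homology in degrees up to $d$. Neither has the pair.

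*Case 2: each part has at most one marked point.* On the factor $Z_{I_l}$, the coefficients are pulled back from $X$ by evaluation at a single assignment. On each $Z_S$ with $S\subseteq I_l$, this evaluation is a projection whose fiber is a power of $X$, and $Z_\emptyset$ is a section. By (X3), the pair $(Z_S,Z_\emptyset)$ has no homology in degrees up to $d$.

The $Z_S$ are closed under intersection. The Mayer–Vietoris sequence, with induction on the number of pieces, gives the same vanishing for any union of them relative to $Z_\emptyset$. The sequence of a triple then gives it for $(Z_{I_l},Y_{I_l}^r)$. Finally, the Künneth formula, applied one factor at a time, gives it for $(Z_I,W)$. ∎

*Proof of Theorem 3.* Fix $r$ from Lemma 5 and drop it from the notation. We realize simplicial sets as $\Delta$-complexes, keeping degenerate simplices as cells. This preserves the homotopy types of spaces and of pairs. Every $d$-skeleton carries the path metric in which simplices are regular with unit edges.

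*Step 1: substituting one level.* Let $I_t$ be the nodes of the tree at depth $t$, ordered from left to right. Replacing each variable by the NAND of its children defines a simplicial map $\sigma_t:Z_{I_t}\to Z_{I_{t+1}}$. It sends $Z_S$ into $Z_{S'}$, where $S'$ is the set of children of $S$.

On the $d$-skeleton of $Y_{I_t}$, we deform $\sigma_t$ to a map $\rho_t$ into the $d$-skeleton of $Y_{I_{t+1}}$. We keep the vertex fixed and proceed by increasing dimension. Consider a $j$-cell with support $S$. Its faces have supports inside $S$. So the homotopy already built on its boundary stays in $Z_{S'}$ and ends in $Y_{S'}$. By Lemma 5 it extends over the cell with the same two properties. By cellular and piecewise linear approximation, the final map can be taken piecewise linear, with image in the $j$-skeleton.

Make the same choice for cells that differ by an order-preserving renaming of variables. Since $|S|\le r$, (X1) leaves only finitely many choices, independently of $t$. Hence all the $\rho_t$ are Lipschitz with one constant $\lambda_0$.

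*Step 2: substituting the whole tree.* Define $\iota:X\to Z_{I_0}=Y_{I_0}$ as follows. It sends $\xi$ to the function whose value is $\xi$ when the root bit is 1, and the base point otherwise. Write $Z,Y,K$ for $Z_{I_D},Y_{I_D},K_{I_D}$.

On the $d$-skeleton of $X$, the map $\rho=\rho_{D-1}\cdots\rho_0\iota$ is $\lambda_0^D$-Lipschitz into the $d$-skeleton of $Y$. It is homotopic in $Z$ to $\sigma_{D-1}\cdots\sigma_0\iota$. Extend this homotopy to all of $X$, which extends $\rho$ to a map $X\to Z$. If $\mathrm{ev}_x:Z\to X$ is evaluation at the input $x$, then

$$\mathrm{ev}_x\circ\rho\simeq\begin{cases}\text{the identity},&\varphi(x)=1,\\ \text{a constant map},&\varphi(x)=0.\end{cases} \tag{B3}$$

*Step 3: passing to the lattice.* Let $\Sigma$ be the standard $(d+1)$-simplex. Fix a Lipschitz map $\tau:[0,1]^d\to\partial\Sigma$ of degree one that sends the boundary of the cube to vertex 0 and every sufficiently small set into a single facet. To obtain the last property, follow any piecewise linear such map by the map that replaces the barycentric coordinates $s_i$ by $\max(s_i-\tfrac1{2d+4},0)$ and renormalizes.

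Identify the vertices of the universal cover $\tilde Z$ with $K$. Let $q:\tilde Z\to K$ send a point to the first vertex of its open cell. This map commutes with deck transformations. Let $e_x:K\to J\to G$ be evaluation at $x$, followed by the homomorphism induced by $X\to BP$.

For each $(d+1)$-simplex $\xi:\Sigma\to X$, consider the map $u\mapsto\rho\,\xi\,\tau(u/L)$ on $[0,L]^d$. Let $f_\xi$ be its lift to $\tilde Z$ that sends the boundary to the vertex 1. Put

$$A^\xi_{uw}(x)=e_x\bigl(q(f_\xi(u))^{-1}q(f_\xi(w))\bigr).$$

These fields are flat and have trivial boundary.

Barycentric coordinates assign to each point of the lifted $d$-skeleton of $Y$ a probability vector on $K$. This assignment is $O(1)$-Lipschitz for the $\ell^1$ norm. If $L\ge\lambda^D$, with $\lambda$ a large constant, the vectors of $f_\xi(u)$ and $f_\xi(w)$ overlap whenever $u$ and $w$ are adjacent. Their cells then share a vertex. Two vertices of a lifted cell of $Y$ differ by an element of some $K_S$ with $|S|\le r$. So $A^\xi_{uw}(x)$ depends on at most $2r$ bits of $x$.

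*Step 4: evaluating the amplitudes.* Define a singular cocycle $\omega_x$ on $Z$ by lifting a singular simplex to $\tilde Z$, applying $e_x\circ q$ to its vertices, and evaluating $\nu$. On the cells of $Z$ this is the pullback of $\omega$ through $\mathrm{ev}_x$, so it represents that class. It is trivial on degenerate singular simplices, and we take singular chains modulo these.

For large $\lambda$, each simplex of the cycle $\tau(\cdot/L)_*[\Lambda]$ lies in a facet of $\Sigma$. Sums of chains lying in facets compute the homology of $\partial\Sigma$, and $\tau$ has degree one. Hence

$$\tau(\cdot/L)_*[\Lambda]=\partial\Bigl([\Sigma]+\sum_{i=0}^{d+1}B_i\Bigr),$$

where $B_i$ is a chain in the $i$th facet that depends on neither $\xi$ nor $x$. Equation (4) gives

$$\psi\bigl(A^\xi(x)\bigr)=\omega_x(\rho\xi)\prod_i\omega_x\bigl((\rho\xi)_*B_i\bigr). \tag{B4}$$

For fixed $x$, the $i$th factor of the product depends only on the face $\partial_i\xi$.

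The normalization theorem [22] says that every homology class of a simplicial set has a representative $z$ with $\partial_iz=0$ for each $i$ separately. By (X3), we can choose such a cycle $z=\sum_\xi n_\xi\xi$ on which $\omega$ takes a value $\zeta\ne1$. It does not depend on $D$ or $L$.

Raise Eq. (B4) to the power $n_\xi$ and multiply over $\xi$. For each $i$, the face factors cancel because $\partial_iz=0$. What remains is $\omega_x(\rho_*z)$, which equals $\zeta^{\varphi(x)}$ by (B3). ∎

## Appendix C: Derivation details on RBMs with unrestricted weights

**Lemma 6.** *For any RBM with $O(n)$ visible and $m$ hidden neurons and any $0<\eta<1$, there is a threshold network of constant depth and size $\mathrm{poly}(n,m,1/\eta)$ that equals $\Psi(\mathbf v)e^{z(\mathbf v)}$ with $|z(\mathbf v)|\le\eta$.*

*Proof.* The visible biases already have the form (2). So it suffices to treat one factor $1+e^{\theta(\mathbf v)}$ to accuracy $\eta'=\eta/m$. Reduce the imaginary parts of its parameters modulo $2\pi$, so that $|\operatorname{Im}\theta|=O(n)$.

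Take $b=\log(4/\eta')$. Where $\operatorname{Re}\theta<-b$, replace the factor by 1. Where $\operatorname{Re}\theta>b$, replace it by $e^\theta$. The exponent in this case is linear in the gate $[\operatorname{Re}\theta>b]$ and its conjunctions with the $v_i$.

The remaining rectangle is near $O(n)$ zeros $\theta_0\in i\pi(2\mathbb Z+1)$ of $1+e^\theta$. At distance $s$ from the nearest zero, the logarithmic derivative is $O(1+1/s)$. Call a square *good* if the factor is constant on it up to $e^z$ with $|z|\le\eta'$. The part of the rectangle with $s\ge1$ is covered by $\mathrm{poly}(n,1/\eta')$ good squares. Each annulus $2^{-j-1}<|\theta-\theta_0|\le2^{-j}$, $j\ge0$, is covered by $O(\eta'^{-2})$ good squares.

Only $O(n\log n)$ annuli around a given zero contain a value $\theta(\mathbf v)$. The argument is due to Goemans, as reported in Ref. [23]. Pick one value $\theta(\mathbf v)-\theta_0$ from every second occupied annulus, $t$ values in all. Each has more than twice the modulus of the next, so their $2^t$ subset sums are distinct. But a subset sum is determined by the sum of the corresponding vectors $(1,\mathbf v)$, which takes at most $(t+1)^{O(n)}$ values. Hence $t=O(n\log n)$.

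So polynomially many good squares cover all remaining values of $\theta(\mathbf v)$ other than the zeros. Membership in a square is a conjunction of four threshold gates. One more layer selects the first square containing $\theta(\mathbf v)$, and we give that gate the logarithm of the corresponding constant as its coefficient in Eq. (2). The event $\theta(\mathbf v)=\theta_0$ is also a conjunction of four threshold gates, and it sets $y_0=0$. ∎
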